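# Estimating the covariance of the limit empirical process under negative association: improved rates and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{X_n,\ n\ge1\}$ be a strictly stationary, square integrable, negatively associated sequence with a bounded density, and suppose that $\sum_{k\ge a}|\mathrm{Cov}(X_1,X_{k+1})|^{1/3}=O(a^{-\theta})$ for some $\theta>0$. We study uniform almost sure rates $n^{-\gamma}$ for estimating the covariance function of the limit empirical process. For every $\theta$, the worst-case exponent of the histogram estimator with the best deterministic truncation is $\min\{\theta/(\theta+1),\,3\theta/(6\theta+2)\}$. An estimator that thresholds over lags and scales has a strictly larger exponent. No estimator can exceed $\min\{3\theta/2,\,(3\theta+1)/(6\theta+3)\}$ over the whole class. When $\theta\ge1$ or $\theta\le1/6$, thresholding reaches every exponent below this bound. For $1/6<\theta<1$ a gap remains.

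*Key words and phrases:* Empirical process, histogram estimator, minimax rate, negative association, thresholding.

## 1 Introduction, definitions and assumptions

Consider a strictly stationary sequence $\{X_n,\ n\ge1\}$ with continuous marginal distribution function $F$, and put
$$\varphi_k(r,s)=\Pr(X_1\le r,\ X_{k+1}\le s)-F(r)F(s),\qquad k\ge0 .$$
Under negative association, the finite-dimensional distributions of the empirical process have a Gaussian limit (Newman [10]) with covariance function
$$\Gamma(r,s)=\varphi_0(r,s)+\sum_{k=1}^\infty\big(\varphi_k(r,s)+\varphi_k(s,r)\big).\tag{1}$$
Tests and confidence bands based on this limit require an estimate of $\Gamma$.

A family of random variables is negatively associated (NA) if coordinatewise nondecreasing functions of two disjoint finite subfamilies never have positive covariance. We use the following facts from Joag-Dev and Proschan [9].

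- A union of independent NA families is NA.
- Functions of disjoint subfamilies of an NA family are NA if all are nondecreasing or all are nonincreasing.
- Negatively quadrant dependent pairs are NA, and so are Gaussian vectors with nonpositive correlations.

Let $\hat F$ be the empirical distribution function of $X_1,\dots,X_n$. The histogram estimator with truncation point $a$ is
$$\hat\Gamma_a(r,s)=\hat\varphi_0(r,s)+\sum_{k=1}^a\big(\hat\varphi_k(r,s)+\hat\varphi_k(s,r)\big),$$
where
$$\hat\varphi_k(r,s)=\frac1{n-k}\sum_{i=1}^{n-k}1(X_i\le r,\ X_{i+k}\le s)-\hat F(r)\hat F(s).$$
We write $\Gamma_a$ for (1) truncated at $k=a$, and $\|\cdot\|$ for the supremum norm. Our assumptions are those of Jabbari and Azarnoosh [8].

**(A).** The sequence $\{X_n,\ n\ge1\}$ is strictly stationary and NA, and $X_1$ has a density bounded by $M$.

**(B).** $EX_1^2<\infty$, and $c_k=|\mathrm{Cov}(X_1,X_{k+1})|$ satisfies $\sum_{k\ge a}c_k^{1/3}\le La^{-\theta}$ for all $a\ge1$.

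Here $M,L,\theta>0$ are fixed, and $\mathcal P$ denotes the class of laws satisfying (A) and (B).

Strong rates for $\hat\Gamma_a$ were obtained by Henriques and Oliveira [7] under positive association and by Jabbari and Azarnoosh [8] under negative association. Theorem 4.2 of [8] asserts the rate $O(n^{-\gamma})$ for every $\gamma<1/2$. Its proof, however, ties $\theta$ to $\gamma$: it takes $\theta=(p+3)(p-2)/(2p+4)$ with $p>2$ (see (29) there) and yields
$$\gamma<\frac{(p-2)^2}{2p(p+2)}.\tag{2}$$
We know of no better rate, and no lower bound, under (A) and (B). Theorem 5.1 below shows that for fixed $\theta$ the assertion cannot hold for all $\gamma<1/2$.

Our results involve three exponents:
$$\gamma_H=\min\Big\{\frac{\theta}{\theta+1},\ \frac{3\theta}{6\theta+2}\Big\},\qquad \gamma^*=\min\Big\{\frac{3\theta}2,\ \frac{3\theta+1}{6\theta+3}\Big\},$$
$$\gamma_T=\frac{3\theta+1}{6\theta+3}\quad\text{if }\theta\ge1,\qquad \gamma_T=\min\Big\{\frac{3\theta}2,\ \frac{6\theta+1}{12\theta+6}\Big\}\quad\text{if }\theta<1 .$$
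Under (A) and (B) we prove the following.

1. The histogram estimator attains every exponent below $\gamma_H$. No deterministic truncation with $a_n\to\infty$ and $a_n/n\to0$ gives a larger exponent uniformly over $\mathcal P$ (Theorems 4.1 and 5.2).
2. A thresholding estimator, tuned with $\theta$, attains every exponent below $\gamma_T$ (Theorem 4.2).
3. No estimator attains an exponent above $\gamma^*$ for all laws in $\mathcal P$ (Theorem 5.1).

For every $\theta$, the bound in (2) is smaller than $\gamma_H$, and $\gamma_H<\gamma_T$. Moreover, $\gamma_T=\gamma^*$ for $\theta\ge1$ and for $\theta\le1/6$, so the optimal exponent is determined in these ranges. For example, at $\theta=9/4$ the bound in (2) is $1/6$, whereas $\gamma_H=27/62$ and $\gamma_T=\gamma^*=31/66$.

Several ideas are borrowed. As in [8], we start from the moment inequality of Su et al. [12]. The comparison with independent blocks is Newman's [10]. The improvement of the power $1/3$ to powers near $1/2$ in covariance bounds for indicators is due, for associated variables, to Demichev [5], and Lemma 2.3 is a scale-by-scale version of it. Soft thresholding comes from Donoho and Johnstone [6]. Mixing unbiased and thresholded terms, and proving lower bounds with sparse mixtures, are familiar from the estimation of functionals in the Gaussian sequence model; see Cai and Low [2, 3] and Collier et al. [4]. The main work here is to obtain the required noise bounds from (A) and (B), with no mixing condition and no assumption on joint densities.

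Section 2 contains moment and covariance inequalities, and Section 3 derives uniform bounds from them. The rates are proved in Section 4 and the lower bounds in Section 5. Section 6 records what is left open.

## 2 Auxiliary results

Fix a small $\eta>0$ and put $\Lambda=n^\eta$. Constants $C,c>0$ may depend on $M,L,\theta$ and on fixed auxiliary parameters such as $\eta$, but not on $n$ or on the law. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability at most $C_Dn^{-D}$ for every $D$. If $\|Y\|_p\le C_p\,y$ for all $p\ge2$, then $|Y|\le\Lambda y/2$ w.o.p. by Markov's inequality. This holds simultaneously for polynomially many such variables. We always take $n$ large.

**Lemma 2.1.** (Su et al. [12]; Shao [11]) *If $Y_1,\dots,Y_t$ are centered and NA, and $p\ge2$, then*
$$E\Big|\sum Y_i\Big|^p\le C_p\Big[\sum E|Y_i|^p+\Big(\sum EY_i^2\Big)^{p/2}\Big].$$
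*In particular, $\|\sum Y_i\|_p\le C_p\sqrt t\,\max_i\|Y_i\|_p$.*

We say that $G^*$ *dominates* $G$ if both $G^*+G$ and $G^*-G$ are coordinatewise nondecreasing.

**Lemma 2.2.** (Newman [10]) *Let $G_1,\dots,G_t$ be functions of disjoint finite subfamilies of an NA family. Let $G_j$ be dominated by a function $G_j^*$ of the same subfamily, all variables being square integrable. Then $|\mathrm{Cov}(G_1,G_2)|\le|\mathrm{Cov}(G_1^*,G_2^*)|$ and, for real $z$,*
$$\Big|Ee^{iz\sum G_j}-\prod Ee^{izG_j}\Big|\le4z^2\sum_{j<l}|\mathrm{Cov}(G_j^*,G_l^*)|.\tag{3}$$

**Proof.** Add the inequalities $\mathrm{Cov}(G_1^*+G_1,G_2^*+G_2)\le0$ and $\mathrm{Cov}(G_1^*-G_1,G_2^*-G_2)\le0$, and repeat with $-G_2$ in place of $G_2$. This proves the first claim. Since $|z|G^*$ dominates $\cos(zG)$ and $\sin(zG)$, (3) follows by induction on $t$. ∎

We next split $\varphi_k$ into scales. Define
$$\mathcal A_\mu g(r)=\int_0^1g(r+2^{-\mu}t)\,dt,\qquad \Delta_0=\mathcal A_0,\qquad \Delta_\mu=\mathcal A_\mu-\mathcal A_{\mu-1}\quad(\mu\ge1).$$
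Let $\Delta_{\mu\nu}$ act as $\Delta_\mu$ in the first variable and as $\Delta_\nu$ in the second. Under (A), $\varphi_k$ is $M$-Lipschitz in each variable. Telescoping therefore gives
$$\Big\|\varphi_k-\sum_{\mu,\nu=0}^J\Delta_{\mu\nu}\varphi_k\Big\|\le2M2^{-J}.\tag{4}$$

**Lemma 2.3.** *Suppose (A) and (B) hold. Then, for $k\ge1$ and $\mu,\nu\ge0$,*
$$\|\Delta_{\mu\nu}\varphi_k\|\le C\min\{2^{\mu+\nu}c_k,\ \sqrt{c_k}\}.\tag{5}$$
*Moreover, for every $0<\beta<3\theta/2$ and $t\ge1$,*
$$\sum_{k>t}\|\varphi_k\|\le C_\beta t^{-\beta}.\tag{6}$$

**Proof.** Since $\varphi_k\le0$, Hoeffding's identity gives $\iint|\varphi_k|=c_k$. The kernel of $\Delta_\mu$ is bounded by $2^\mu$, which proves the first bound in (5). The second then needs proof only when $0<c_k<1$ and $2^{\mu+\nu}>c_k^{-1/2}$.

We have $\Delta_{\mu\nu}\varphi_k(r,s)=\mathrm{Cov}(\zeta_{\mu,r}(X_1),\zeta_{\nu,s}(X_{k+1}))$, where $\zeta_{\mu,r}(x)$ is obtained by applying $\Delta_\mu$ to $r\mapsto1(x\le r)$. Here $|\zeta_{\mu,r}|\le1$, and for $\mu\ge1$ this function vanishes outside $[r,r+2^{1-\mu}]$.

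Choose integers $0\le\mu'\le\mu$ and $0\le\nu'\le\nu$ with $\mu'+\nu'=\lfloor\log_2c_k^{-1/2}\rfloor$. There is a $2^{\mu'}$-Lipschitz function $f\ge|\zeta_{\mu,r}|$ with $Ef(X_1)\le C2^{-\mu'}$. Indeed, take $f=1$ if $\mu'=0$, and otherwise a trapezoid equal to $1$ on $[r,r+2^{1-\mu'}]$. Choose $h\ge|\zeta_{\nu,s}|$ in the same way. By Lemma 2.2,
$$|\Delta_{\mu\nu}\varphi_k(r,s)|\le2Ef(X_1)Eh(X_1)+|\mathrm{Cov}(f(X_1),h(X_{k+1}))|\le C2^{-\mu'-\nu'}+2^{\mu'+\nu'}c_k\le C\sqrt{c_k}.$$

Now (4) and (5) give $\|\varphi_k\|\le C\sqrt{c_k}\log^2(e+1/c_k)\le C_qc_k^{q/3}$ for $1\le q<3/2$. Since $\sum_{k>t}c_k^{q/3}\le(\sum_{k>t}c_k^{1/3})^q$, (6) follows. ∎

Put $U_i=F(X_i)$. These variables are uniform and NA, and almost surely $1(X_i\le r)=1(U_i\le F(r))$ for all $r$. Call $f$ *admissible* if $f=f_1-f_2$ with $f_1,f_2:[0,1]\to[0,1]$ nonincreasing, and write $f^\circ=f-\int_0^1f$. For admissible $f,h$, an integer $N\le n$ and an integer interval $K\subset[1,n]$, let
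$$Q_K(f,h)=\sum_{1\le i\le N,\ j\le n,\ j-i\in K}\big\{f^\circ(U_i)h^\circ(U_j)-Ef^\circ(U_i)h^\circ(U_j)\big\}.$$
The summands share coordinates and need not be NA, so we regroup them.

A *dyadic interval* is a set $\{t\ell+1,\dots,(t+1)\ell\}$ with $t\ge0$ an integer and $\ell$ a power of two. An *elementary sum* of scale $\ell$ and shift $d\ell$, where $d\ge1$ is an integer, is
$$W=\sum_{I\in\mathcal I}(S_IT_I-ES_IT_I),\qquad S_I=\sum_{i\in I,\ i\le N}f^\circ(U_i),\qquad T_I=\sum_{j\in I+d\ell,\ j\le n}h^\circ(U_j).$$
Here $\mathcal I$ is a family of dyadic intervals of length $\ell\le n$ that meet $[1,N]$, such that the sets $I^+=(I\cup(I+d\ell))\cap[1,n]$ are disjoint. Note that $|\mathcal I|\le2n/\ell$.

**Lemma 2.4.** *Suppose (A) holds and $p\ge2$.*

*(i) Every elementary sum satisfies $\|W\|_p\le C_p\,\ell\sqrt{|\mathcal I|}$.*

*(ii) $Q_K(f,h)$ is a sum of elementary sums with scales at most $|K|$ and shifts in $K$, at most $C$ of each scale. Consequently $\|Q_K(f,h)\|_p\le C_p\sqrt{n|K|}$.*

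**Proof.** (i) By bilinearity we may take $f,h$ nonincreasing with values in $[0,1]$. Then $S_I$, $T_I$ and $S_I+T_I$ are monotone functions of $(U_i)_{i\in I^+}$, with $L^{2p}$ norms at most $C_p\sqrt\ell$ by Lemma 2.1. The identities
$$2xy=(x+y)^2-x^2-y^2,\qquad x^2=x_+^2+x_-^2$$
express $S_IT_I$ as a fixed linear combination of six monotone functions, each with $L^p$ norm at most $C_p\ell$. As $I$ varies, each of the six gives an NA family. Center these families and apply Lemma 2.1 again.

(ii) Partition the band $\{(i,j)\in\mathbb N^2:j-i\in K\}$ into the maximal dyadic squares $I\times(I+d\ell)$ contained in it. For each of them, $\ell\le|K|$ and $d\ell\in K$. On the parent square we have $|j-i-d\ell|<3\ell$, and the parent is not contained in the band. So $d\ell$ is within $3\ell$ of an endpoint of $K$, and boundedly many $d$ occur for each $\ell$.

For fixed $\ell$ and $d$, split the intervals $I=\{t\ell+1,\dots,(t+1)\ell\}$ according to the parity of $\lfloor t/d\rfloor$. Within each class the sets $I^+$ are disjoint. The moment bound follows by summing $C_p\sqrt{n\ell}$ over powers of two $\ell\le|K|$. ∎

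The next lemma improves this bound when $f$ or $h$ has a small mean.

**Lemma 2.5.** *Suppose (A) and (B) hold with $\theta\ge1$. Let $f=f_1-f_2$ and $h=h_1-h_2$ be admissible with values in $[0,1]$, and put $g=f_1+f_2+h_1+h_2$. Let $0<\sigma\le1$ satisfy $\min\{\int f,\int h\}\le\sigma^4$. Let $W$ be an elementary sum of scale $\ell$ and shift $d\ell$, and let $b$ be a power of two with $d\ell\le b\le n\sigma^2$. Then, for every $D$,*
$$\Pr\big(|W|>\Lambda^2\sigma\sqrt{n\ell}\big)\le C_Dn^{-D}+C\sigma^{-2}\sum_{k>b}|\mathrm{Cov}(g(U_1),g(U_{k+1}))|.\tag{7}$$
*If $\int f\le\sigma^4$ and $b\le n\sigma^2$ is a power of two, then (7) also holds for $W=\sum_{i\le n}f^\circ(U_i)$, with $\ell=1$ and $g=f_1+f_2$.*

**Proof.** We treat the case $\int f\le\sigma^4$. In the other case the roles of $S_I$ and $T_I$ are exchanged. The last assertion is proved by the same argument with $T_I=1$ and $I^+=I$.

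*Truncation.* Clip $S_I$ and $T_I$ to $[-\Lambda\sqrt\ell,\Lambda\sqrt\ell]$, and let $V_I$ be the product of the clipped variables. By Lemma 2.1, $V_I=S_IT_I$ w.o.p. Both are bounded by $n^2$, so
$$\|V_I-S_IT_I\|_p\le C_{p,D}\,n^{-D}\quad\text{for all }p,D.\tag{8}$$
Also, $V_I$ is dominated by $-\Lambda\sqrt\ell\sum_{i\in I^+}g(U_i)$.

*Variance.* Nonincreasing functions with values in $[0,1]$ are mixtures of indicators of half-lines. Hence the lag $k$ covariances of $f(U_i)$ and of $g(U_i)$ are at most $16\|\varphi_k\|$ in absolute value. Those of $f(U_i)$ are also at most $\mathrm{Var}f(U_1)\le\sigma^4$. By (6) with $\beta=1$, we have $\sum_{k>\sigma^{-2}}\|\varphi_k\|\le C\sigma^2$. Therefore
$$EV_I^2\le\Lambda^2\ell\,ES_I^2\le C\Lambda^2\ell^2\min\{\ell\sigma^4,\sigma^2\}.$$

Fix $I$. At most $C(1+\sigma^{-2}/\ell)$ intervals $I'\in\mathcal I$ satisfy $\mathrm{dist}(I^+,I'^+)\le\sigma^{-2}$. By the Cauchy–Schwarz inequality, they contribute at most $C\Lambda^2\ell^2\sigma^2$ to $\sum_{I'}|\mathrm{Cov}(V_I,V_{I'})|$. By Lemma 2.2, the other intervals contribute at most $C\Lambda^2\ell^2\sum_{k>\sigma^{-2}}\|\varphi_k\|$. Summing over $I$ gives
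$$\sum_{I,I'}|\mathrm{Cov}(V_I,V_{I'})|\le C\Lambda^2\sigma^2n\ell.\tag{9}$$

*Blocking.* Let $B_1,B_2,\dots$ be the consecutive dyadic intervals of length $b$. Put
$$Z_t=\sum_{I\in\mathcal I,\ I\subset B_t}(V_I-EV_I),\qquad y=\Lambda^2\sigma\sqrt{n\ell}.$$
By (8), $|W-\sum Z_t|\le y/4$ w.o.p. By (8) and Lemma 2.4(i), $\|Z_t\|_p\le C_p\sqrt{b\ell}\le C_p\sigma\sqrt{n\ell}$.

Let $Z$ be the sum of the $Z_t$ over one residue class of $t$ modulo $3$. It suffices to bound $\Pr(|Z|>y/4)$. Let $Z'$ be the corresponding sum of independent copies. Lemma 2.1 and (9) give
$$\Pr(|Z'|>y/8)\le C_p\,n\Lambda^{-p}\quad\text{for all }p\ge2.$$
The variable $Z_t$ involves only indices in $B_t\cup B_{t+1}$. Within a residue class these sets are more than $b$ apart. So (3) yields
$$|Ee^{izZ}-Ee^{izZ'}|\le Cz^2\Lambda^2n\ell\sum_{k>b}|\mathrm{Cov}(g(U_1),g(U_{k+1}))|.$$
Take a fixed smooth $\psi$ with $1_{[-1/2,1/2]}\le\psi\le1_{[-1,1]}$. Then
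$$\Pr(|Z|>y/4)\le\Pr(|Z'|>y/8)+|E\psi(4Z/y)-E\psi(4Z'/y)|.$$
Since $\int z^2|\hat\psi(z)|\,dz<\infty$, Fourier inversion bounds the last term by the last term of (7). ∎

## 3 Uniform bounds for sums over lags

Write $\xi_i(u)=1(U_i\le u)-u$ and $R_K(u,v)=Q_K(1_{[0,u]},1_{[0,v]})$. For an integer $m\le n$, the *cells* are the intervals $[(q-1)/m,q/m]$, $1\le q\le m$. Let $H_m$ be the largest number of the points $U_1,\dots,U_n$ in one cell. The first lemma needs no covariance condition.

**Lemma 3.1.** *Suppose (A) holds. Then w.o.p., for all integer intervals $I,K\subset[1,n]$ and all $m\le n$:*

*(i) $\sup_u|\sum_{i\in I}\xi_i(u)|\le\Lambda\sqrt{|I|}$;*

*(ii) the oscillation of $R_K$ on any product of two cells is at most $C\Lambda\sqrt{|K|}\,(H_m+n/m)$;*

*(iii) $\|R_K\|\le C\Lambda^2\sqrt{n|K|}$.*

**Proof.** Lemma 2.1 gives (i), with $\Lambda/2$, at the points $u=q/n$. By monotonicity, passing to all $u$ adds at most $1$.

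Assume (i), and let $u,u'$ lie in one cell. The difference $R_K(u',v)-R_K(u,v)$ is the centered version of
$$\sum_{i\le N}(\xi_i(u')-\xi_i(u))\sum_{j\in i+K,\ j\le n}\xi_j(v).$$
This sum is at most $\Lambda\sqrt{|K|}(H_m+n/m)$ in absolute value. Its expectation is at most $C\Lambda\sqrt{|K|}\,n/m$ in absolute value, because $E|\xi_i(u')-\xi_i(u)|\le2/m$ and (i) holds w.o.p. The second variable is handled by summing over $i$ first. This proves (ii).

By (i), $H_n\le C\Lambda\sqrt n$. So (iii) follows from (ii) with $m=n$ and from Lemma 2.4(ii) at the grid points. ∎

For a rectangle $\mathcal R=(u,u']\times(v,v']\subset[0,1]^2$ of area $|\mathcal R|$, put
$$R_K(\mathcal R)=R_K(u',v')-R_K(u,v')-R_K(u',v)+R_K(u,v).$$
Define
$$\sigma_0=N^{-1/(12\theta+2)},\qquad\lambda_0=\sigma_0N^{-1/2}=N^{-(3\theta+1)/(6\theta+1)}.$$
Note that $\sigma_0=\lambda_0^{1/(6\theta+2)}$.

**Theorem 3.1.** *Suppose (A) and (B) hold with $\theta\ge1$, and let $n=2N$. With probability at least $1-CN^{-1/3}$,*
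$$|R_K(\mathcal R)|\le C\Lambda^3\sqrt{N|K|}\,\big(|\mathcal R|^{1/8}+\sigma_0\big)$$
*for all rectangles $\mathcal R$ and all $K$ of the form $\{k\}$ or $\{1,\dots,k\}$ with $k\le N^{1/3}$.*

**Proof.** Choose powers of two $m$ and $b$ with $1/\lambda_0\le m<2/\lambda_0$ and $N\sigma_0^2/2<b\le N\sigma_0^2$. Since $\sigma_0\ge N^{-1/14}$, for large $N$ we have
$$m\le n,\qquad b\ge N^{1/3},\qquad 2/m\le\sigma_0^4 .$$
Put $e_0=0$, $e_{m+1}=1$ and
$$e_q(u)=m\int_{(q-1)/m}^{q/m}1(u\le v)\,dv,\qquad1\le q\le m.$$
These functions are nonincreasing, and $\sum_{q=1}^me_q(u)=m(1-u)$. All covariances below are nonpositive, so
$$\sum_{q,q'}|\mathrm{Cov}(e_q(U_1),e_{q'}(U_{k+1}))|=m^2|\mathrm{Cov}(U_1,U_{k+1})|\le m^2M^2c_k.\tag{10}$$

Consider all pairs $f=e_{q'}-e_q$, $h=e_{t'}-e_t$, where $(q,q']$ and $(t,t']$ are dyadic intervals of integers in $[1,m]$. To each pair attach
$$\sigma=\sigma_0\vee\big(\min\{q'-q,\ t'-t\}/m\big)^{1/4}.$$
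Apply Lemma 2.5 to every elementary sum in every $Q_K(f,h)$, with $K$ as in the statement. Apply it also, with $\sigma=\sigma_0$, to the linear sums for $f=e_{q+1}-e_{q-1}$, $1\le q\le m$.

There are at most $2N^{1/3}$ sets $K$, each giving at most $C\log N$ elementary sums. A given index is an endpoint in at most $Cm\log m$ pairs of dyadic intervals. Also $\sum_{k>b}c_k\le L^3b^{-3\theta}$ by (B). Hence, by (10), the exceptional probabilities in (7) add up to at most $N^{-1}$ plus
$$CN^{1/3}(\log N)^2\,\sigma_0^{-2}m^3b^{-3\theta}\le C(\log N)^2N^{\frac13+2-3\theta+\frac2{6\theta+1}}\le C(\log N)^2N^{-8/21}.$$
Outside an event of probability $CN^{-1/3}$, therefore, the conclusions of Lemma 3.1 hold, and
$$|Q_K(f,h)|\le C\Lambda^2\sigma\sqrt{N|K|}\tag{11}$$
for all the pairs above. Since $e_{q+1}-e_{q-1}$ majorizes the indicator of the $q$th cell, we also have
$$H_m+n/m\le C\Lambda^2\sigma_0\sqrt N.\tag{12}$$

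Now let $u,u',v,v'$ lie in the cells numbered $q\le q'$ and $t\le t'$. The quantity $Q_K(e_q,e_t)$ is the average of $R_K$ over a product of two cells. By Lemma 3.1(ii) and (12),
$$|R_K(\mathcal R)-Q_K(e_{q'}-e_q,\ e_{t'}-e_t)|\le C\Lambda^3\sigma_0\sqrt{N|K|}.$$
Split each of $(q,q']$ and $(t,t']$ into at most $C\log m$ dyadic intervals. The shorter side of $\mathcal R$ is at most $|\mathcal R|^{1/2}$, so every resulting pair has $\sigma\le|\mathcal R|^{1/8}+\sigma_0$. Summing (11) over these pairs completes the proof. ∎

## 4 Uniform strong convergence rates for the estimators of Γ

We begin with the histogram estimator. Put $\omega_n(a)=\sqrt{a/n}+a^{3/2}/n$.

**Lemma 4.1.** *Suppose (A) holds. Then w.o.p. $\|\hat\Gamma_a-\Gamma_a\|\le C\Lambda^2\omega_n(a)$ for all $1\le a\le n/2$.*

**Proof.** Take $N=n$, $u=F(r)$, $v=F(s)$ and $\bar\xi=n^{-1}\sum_{i\le n}\xi_i$. For $k\ge1$,
$$(\hat\varphi_k-\varphi_k)(r,s)=\frac{R_{\{k\}}(u,v)}{n-k}+v\,\frac{k\bar\xi(u)-\sum_{i=n-k+1}^n\xi_i(u)}{n-k}+u\,\frac{k\bar\xi(v)-\sum_{i=1}^k\xi_i(v)}{n-k}-\bar\xi(u)\bar\xi(v).$$
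Sum over $k\le a$. By summation by parts and Lemma 3.1(iii), the first terms give at most $C\Lambda^2\sqrt{a/n}$. By Lemma 3.1(i), the two middle terms are $O(\Lambda\sqrt k/n)$ and the last is $O(\Lambda^2/n)$. The same lemma gives $\|\hat\varphi_0-\varphi_0\|\le3\Lambda n^{-1/2}$. ∎

Let $\alpha=\min\{1/(3\theta+1),\ 2/(3\theta+3)\}$. Direct calculation shows that
$$3\theta\alpha/2=\gamma_H,\qquad n^{-\gamma_H}\le\omega_n(n^\alpha)\le2n^{-\gamma_H}.\tag{13}$$

**Theorem 4.1.** *Suppose (A) and (B) hold, and let $a_n=\lceil n^\alpha\rceil$. For every $0<\gamma<\gamma_H$,*
$$\|\hat\Gamma_{a_n}-\Gamma\|=O(n^{-\gamma})\quad a.s.,$$
*and $\sup_{\mathcal P}\Pr(\|\hat\Gamma_{a_n}-\Gamma\|>Cn^{-\gamma})\to0$.*

**Proof.** By (6) and (13), $\|\Gamma_{a_n}-\Gamma\|\le Cn^{-\gamma}$. Apply Lemma 4.1 with $2\eta<\gamma_H-\gamma$, and then the Borel–Cantelli lemma. ∎

We now define the thresholding estimator. Condition (B) allows only a few distant lags to matter, but does not say which. At each pair of scales we therefore keep an initial set of lags and threshold the rest.

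Let $N$ be the largest power of two with $2N\le n$. Let $\tilde F$ be the empirical distribution function of $X_1,\dots,X_N$, and put
$$\tilde\varphi_k(r,s)=\frac1N\sum_{i=1}^N\big(1(X_i\le r)-\tilde F(r)\big)\big(1(X_{i+k}\le s)-\tilde F(s)\big),\qquad0\le k\le N.$$
The largest lag $k_*$ and the noise levels $\lambda_{\mu\nu}$ are
$$k_*=\lfloor N^{1/3}\rfloor,\qquad\lambda_{\mu\nu}=N^{-1/2}\big(2^{-\mu-\nu}\vee\lambda_0\big)^{1/(6\theta+2)}\qquad\text{if }\theta\ge1,$$
$$k_*=N,\qquad\lambda_{\mu\nu}=N^{-1/2}\qquad\text{if }\theta<1.$$
In both cases $\lambda_0\le\lambda_{\mu\nu}\le N^{-1/2}$. Set
$$\delta=N^{-\gamma_T},\qquad a_{\mu\nu}=\min\{k_*,\lceil\delta^2/\lambda_{\mu\nu}^2\rceil\},\qquad J=2\log_2N.$$
Let $\mathcal S(y;t)=\mathrm{sign}(y)(|y|-t)_+$. For $\varepsilon>0$ define, pointwise in $(r,s)$,
$$\tilde\Phi=\sum_{\mu,\nu=0}^J\Big[\sum_{k=1}^{a_{\mu\nu}}\Delta_{\mu\nu}\tilde\varphi_k+\sum_{k=a_{\mu\nu}+1}^{k_*}\mathcal S\big(\Delta_{\mu\nu}\tilde\varphi_k;\,N^\varepsilon\lambda_{\mu\nu}\big)\Big],$$
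$$\tilde\Gamma(r,s)=\tilde\varphi_0(r,s)+\tilde\Phi(r,s)+\tilde\Phi(s,r).$$
This estimator uses $\theta$ and $\varepsilon$, but not $F$, $M$ or $L$.

**Lemma 4.2.** *Suppose (A) and (B) hold. With probability at least $1-CN^{-1/3}$, we have $\|\tilde\varphi_0-\varphi_0\|\le N^{\varepsilon-1/2}$ and*
$$\Big\|\sum_{k\in K}\Delta_{\mu\nu}(\tilde\varphi_k-\varphi_k)\Big\|\le N^\varepsilon\lambda_{\mu\nu}\sqrt{|K|}\tag{14}$$
*for all $\mu,\nu$ and all $K$ of the form $\{k\}$ or $\{1,\dots,k\}$ with $1\le k\le k_*$.*

**Proof.** Only $X_1,\dots,X_{2N}$ are involved, so we may take $n=2N$. Let $\eta=\varepsilon/4$. The first claim follows from Lemma 3.1(i). With $u=F(r)$ and $v=F(s)$,
$$\sum_{k\in K}(\tilde\varphi_k-\varphi_k)(r,s)=\frac{R_K(u,v)}N-\frac1{N^2}\sum_{k\in K}\ \sum_{i\le N}\xi_i(u)\sum_{j\le N}\xi_{j+k}(v).$$
By Lemma 3.1(i), the last term is at most $\Lambda^2|K|/N$ in absolute value. This is at most $\Lambda^2\lambda_{\mu\nu}\sqrt{|K|}$, since $\sqrt{k_*}\le N\lambda_{\mu\nu}$ in both cases. The operator $\Delta_{\mu\nu}$ has norm at most $4$. So for $\theta<1$, (14) follows from Lemma 3.1(iii).

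Let $\theta\ge1$. Up to sign, $\Delta_{\mu\nu}$ applied to $R_K(F(\cdot),F(\cdot))$ is an average of increments $R_K(\mathcal R)$. For $\mu\ge1$, the first side of $\mathcal R$ is $(F(r+2^{-\mu}t),F(r+2^{1-\mu}t)]$ with $0\le t\le1$. For $\mu=0$ it is $(0,F(r+t)]$, because $R_K$ vanishes on the axes. The second side has the same form, so $|\mathcal R|\le C2^{-\mu-\nu}$. As $1/8\ge1/(6\theta+2)$,
$$N^{-1/2}\big(|\mathcal R|^{1/8}+\sigma_0\big)\le C\lambda_{\mu\nu}.$$
Now Theorem 3.1 gives (14). ∎

**Theorem 4.2.** *Suppose (A) and (B) hold. Let $0<\gamma<\gamma_T$ and $0<\varepsilon<\gamma_T-\gamma$. Then*
$$\|\tilde\Gamma-\Gamma\|=O(n^{-\gamma})\quad a.s.,$$
*and $\sup_{\mathcal P}\Pr(\|\tilde\Gamma-\Gamma\|>Cn^{-\gamma})\to0$.*

**Proof.** Work on the event of Lemma 4.2. Fix $\mu,\nu$, and write $\lambda=\lambda_{\mu\nu}$, $a=a_{\mu\nu}$ and $A=2^{-\mu-\nu}$. We compare the corresponding bracket in $\tilde\Phi$ with $\sum_{k=1}^{k_*}\Delta_{\mu\nu}\varphi_k$.

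Since $\lambda\le\delta$, we have $a\le2\delta^2/\lambda^2$. By (14), the lags $k\le a$ contribute an error of at most $2N^\varepsilon\delta$.

If $|y-z|\le t$, then $|\mathcal S(y;t)-z|\le\min\{|z|,2t\}$. By (14) and (5), a lag $k>a$ therefore contributes at most
$$CN^\varepsilon\min\{\lambda,\ c_k/A,\ \sqrt{c_k}\}\le CN^\varepsilon c_k^{1/3}\lambda^{2/3}(A\vee\lambda)^{-1/3}.$$
Here we used $\min\{\lambda,c_k/A\}\le\lambda^{2/3}(c_k/A)^{1/3}$ and $\min\{\lambda,\sqrt{c_k}\}\le\lambda^{1/3}c_k^{1/3}$. Such lags occur only when $a\ge\delta^2/\lambda^2$. By (B), their total contribution is at most
$$CN^\varepsilon\Big(\frac\lambda\delta\Big)^{2\theta}\frac{\lambda^{2/3}}{(A\vee\lambda)^{1/3}}=CN^\varepsilon\delta\left(\frac{\lambda^{6\theta+2}}{\delta^{6\theta+3}(A\vee\lambda)}\right)^{1/3}.$$
The last ratio is at most $1$. Indeed, for $\theta\ge1$ we have $\lambda^{6\theta+2}=\delta^{6\theta+3}(A\vee\lambda_0)$ and $\lambda_0\le\lambda$. For $\theta<1$ we have $\lambda^{6\theta+1}=N^{-(6\theta+1)/2}\le\delta^{6\theta+3}$.

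Summing over $\mu,\nu$ and using (4), we obtain
$$\Big\|\tilde\Phi-\sum_{k\ge1}\varphi_k\Big\|\le C(\log N)^2N^\varepsilon\delta+2Mk_*N^{-2}+\sum_{k>k_*}\|\varphi_k\|.$$
The last sum is $O(N^{-\gamma})$ by (6), with $\beta=3\gamma$ if $\theta\ge1$ and $\beta=\gamma$ if $\theta<1$. Hence $\|\tilde\Gamma-\Gamma\|\le CN^{-\gamma}$ with probability at least $1-CN^{-1/3}$.

The estimator depends on $n$ only through $N$, and $N>n/4$. Since $N^{-1/3}$ is summable over powers of two, the Borel–Cantelli lemma completes the proof. ∎

## 5 Lower bounds for the convergence rates

The two terms in $\gamma^*$ come from two constructions. The first places all the dependence at a single lag.

**Lemma 5.1.** *There are a distribution function $F$ and a point $r$ with the following property. For every large $k$, some law in $\mathcal P$ with marginal $F$ makes $X_1,\dots,X_k$ independent, has $\varphi_j=0$ for $j\notin\{0,k\}$, and satisfies $\varphi_k(r,r)\le-ck^{-3\theta/2}$.*

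**Proof.** For $0<w\le1/2$, let $\kappa(u)=(w-|u-1/2|)_+$. Let $(Y_i,Y_i')$, $i\in\mathbb Z$, be independent pairs with density $1-\kappa'(u)\kappa'(v)$ on $[0,1]^2$. Their distribution function is $uv-\kappa(u)\kappa(v)\le uv$, so the family of all $Y_i,Y_i'$ is NA. Put
$$X_i=\frac2M\max\{Y_i,Y'_{i-k}\}.$$
These are nondecreasing functions of disjoint subfamilies, so they form a stationary NA sequence. Their marginal satisfies $F(2u/M)=u^2$ and has density at most $M$.

Two of the $X_i$ involve a common pair only if their indices differ by $k$. This gives the independence claims. Moreover,
$$\varphi_k(2u/M,2v/M)=-uv\,\kappa(u)\kappa(v).$$
Hence $c_k\le4w^4/M^2$ and $\varphi_k(1/M,1/M)=-w^2/4$. Choose $w$ so that $4w^4/M^2=L^3k^{-3\theta}$. Then (B) holds, and the claim follows with $r=1/M$. ∎

The second construction hides weak correlations at randomly chosen lags.

**Lemma 5.2.** *For every large $n$ there is a finite set of Gaussian laws in $\mathcal P$, all with marginal $N(0,M^{-2})$, with the following properties. They share one value of $\Gamma(0,0)$, and*
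$$\Gamma(0,0)\le\tfrac14-cn^{-(3\theta+1)/(6\theta+3)}.$$
*Under their uniform mixture, the law of $(X_1,\dots,X_n)$ is within total variation distance $1/2$ of that of an independent sample with the same marginal.*

**Proof.** Let $q=\lfloor n^{1/(12\theta+6)}\rfloor$ and $\tau=\tau_0n^{-1/2}$, where $\tau_0=\min\{1/2,M^2L^3\}$. Split $\{1,\dots,q^2\}$ into $q$ groups of size $q$, and let $S$ contain one element of each group. Take the stationary Gaussian sequence with correlation $-\tau$ at the lags in $S$ and $0$ at all other positive lags. It exists because $2q\tau<1$, and it is NA. Condition (B) holds because
$$q^{2\theta}\cdot q\,(\tau/M^2)^{1/3}\le(\tau_0/M^2)^{1/3}\le L.$$
The formula for Gaussian quadrant probabilities gives $\Gamma(0,0)=1/4-(q/\pi)\arcsin\tau$, which is of the required form.

Write the correlation matrix of $(X_1,\dots,X_n)$ as $I-B_S$. Its operator and Frobenius norms satisfy $\|B_S\|_{\rm op}\le2q\tau\to0$ and $\|B_S\|_F^2\le2nq\tau^2$. For independent uniform choices $S,S'$, put $B=B_SB_{S'}$. By Gaussian integration, the chi-square divergence of the mixture from the independent law satisfies
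$$1+\chi^2=E\det(I-B)^{-1/2}.$$
Expanding the logarithm, and using $|\mathrm{tr}B^j|\le\|B\|_F^2\|B\|_{\rm op}^{j-2}$ for $j\ge2$, we get
$$-\log\det(I-B)\le\mathrm{tr}B+\|B\|_F^2\le2\tau_0^2|S\cap S'|+8\tau_0^4q^3/n.$$
Here $q^3/n\to0$, and $|S\cap S'|$ is binomial with parameters $q$ and $1/q$. Thus
$$1+\chi^2\le(1+o(1))\exp(e^{\tau_0^2}-1)\le2.$$
The total variation distance is at most $\sqrt{\chi^2}/2\le1/2$. ∎

**Theorem 5.1.** *Let $M,L,\theta>0$, and let $G_n$ be any estimators of $\Gamma$ based on $X_1,\dots,X_n$.*

*(i) For all large $n$, $\ \sup_{\mathcal P}\Pr(\|G_n-\Gamma\|\ge cn^{-\gamma^*})\ge1/4$.*

*(ii) There is a single law in $\mathcal P$ under which, with probability at least $1/4$,*
$$\limsup_{n\to\infty}n^\gamma\|G_n-\Gamma\|=\infty\quad\text{for all }\gamma>\gamma^*.$$

**Proof.** Use Lemma 5.1 with $k=n$ if $\gamma^*=3\theta/2$, and Lemma 5.2 otherwise. In either case we obtain a fixed marginal $F$, a fixed point $r$, and finitely supported priors $\pi_n$ on $\mathcal P$ with two properties. Every law in the support of $\pi_n$ has
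$$\Gamma(r,r)=F(r)(1-F(r))-\delta_n,\qquad\text{where }\delta_n\ge cn^{-\gamma^*}.$$
Also, the mixture law of the sample is within total variation distance $1/2$ of the independent law.

Any test between these two sample laws has error probabilities adding up to at least $1/2$. Consider the test that selects the value of $\Gamma(r,r)$ nearer to $G_n(r,r)$. It shows that, when the two hypotheses are equally likely,
$$\Pr\big(|G_n(r,r)-\Gamma(r,r)|\ge\delta_n/2\big)\ge1/4.$$
This proves (i).

For (ii), put $n_j=2^{j^2}$ and $\beta_j=8^{-j}$ for $j\ge j_0$, with $j_0$ large. Draw laws $P_j$ independently. With probability $1/2$, let $P_j$ be the independent law with marginal $F$, and otherwise draw it from $\pi_{n_j}$.

Given these laws, take independent sequences $V^{(j)}\sim P_j$, and a further i.i.d. sequence $V^{(0)}$ with marginal $F$. Independently of them, let $J_1,J_2,\dots$ be i.i.d. labels, equal to $j\ge j_0$ with probability $\beta_j$ and to $0$ otherwise. Set $X_i=V_i^{(J_i)}$.

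For every realization of $(P_j)$, this sequence is stationary with marginal $F$. Given the labels it is NA. The conditional means of functions of disjoint subfamilies depend on disjoint sets of labels, so they are independent. By the conditional covariance formula, the sequence is NA. Furthermore,
$$\varphi_k=\sum_j\beta_j^2\varphi_k^{(j)}\qquad(k\ge1),$$
where the superscript refers to $P_j$. It follows that $c_k^{1/3}\le\sum_j\beta_j^{2/3}(c_k^{(j)})^{1/3}$. As $\sum_j\beta_j^{2/3}\le1$, the law belongs to $\mathcal P$.

Condition on all $P_{j'}$ with $j'\ne j$. The two alternatives for $P_j$ give values of $\Gamma(r,r)$ that differ by $\beta_j^2\delta_{n_j}$. The corresponding laws of $(X_1,\dots,X_{n_j})$ are within total variation distance $1/2$, because the sample is obtained from $(V^{(j)}_i)_{i\le n_j}$ by the same random map under both. So the event
$$|G_{n_j}(r,r)-\Gamma(r,r)|\ge\beta_j^2\delta_{n_j}/2$$
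has overall probability at least $1/4$ for each $j$. Infinitely many of these events then occur with probability at least $1/4$, and the same is true conditionally on some realization of $(P_j)$. Since $\beta_j^2=n_j^{-o(1)}$, this proves (ii). ∎

Finally, the exponent in Theorem 4.1 cannot be raised by changing the truncation point.

**Theorem 5.2.** *Let $M,L,\theta>0$. Let $a_n$ be deterministic integers with $a_n\to\infty$ and $a_n/n\to0$, and let $\gamma>\gamma_H$. Then*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P}\Pr\big(\|\hat\Gamma_{a_n}-\Gamma\|>n^{-\gamma}\big)>0.$$

**Proof.** Fix $\gamma_H<\gamma'<\gamma$, and write $a=a_n$. For each large $n$ there are two cases.

Suppose first that $\omega_n(a)<n^{-\gamma'}$. Then $a<n^\alpha$ by (13). The law of Lemma 5.1 with $k=a+1$ has $\|\Gamma-\Gamma_a\|\ge cn^{-\gamma_H}$. Lemma 4.1 with $2\eta<\gamma'-\gamma_H$ shows that the error exceeds $n^{-\gamma}$ w.o.p.

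Suppose next that $\omega_n(a)\ge n^{-\gamma'}$. Take an i.i.d. law in $\mathcal P$ with median $r$. The error $Y=\hat\Gamma_a(r,r)-1/4$ is a polynomial of degree two in the independent symmetric variables $\xi_i=\xi_i(1/2)=\pm1/2$. By the expansion in the proof of Lemma 4.1, the coefficient of $\xi_i\xi_{i+k}$, for $1\le k\le a$, is
$$\frac2{n-k}-\frac{2(2a+1)}{n^2}\ge\frac1n.$$
For $i\le a/2$, the coefficient of $\xi_i$ is
$$\sum_{k=1}^a\Big(\frac{1+1(i>k)}{n-k}-\frac2n\Big)\le\frac{3a}{2(n-a)}-\frac{2a}n\le-\frac a{4n}.$$
Orthogonality gives $\|Y\|_2\ge c\,\omega_n(a)$. For polynomials of degree two in independent symmetric signs, $\|Y\|_4\le3\|Y\|_2$ (Bonami [1]). The Paley–Zygmund inequality then yields $\Pr(|Y|\ge\|Y\|_2/2)\ge1/144$. Since $\|Y\|_2/2>n^{-\gamma}$ for large $n$, the proof is complete. ∎

## 6 Concluding remarks

Under (A) and (B) with $\theta\ge1$, the optimal exponent for estimating $\Gamma$ is $\frac12-\frac1{12\theta+6}$. The histogram estimator with deterministic truncation stops at $\frac12-\frac1{6\theta+2}$. For $\theta\le1/6$ the optimal exponent is $3\theta/2$, and it is forced by dependence at lags longer than the sample.

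For $1/6<\theta<1$ we have shown only that the optimal exponent lies in $[\gamma_T,\gamma^*]$, an interval of length at most $1/(12\theta+6)$. The restriction $\theta\ge1$ comes from the bound on small rectangles in Theorem 3.1. All our upper bounds lose an arbitrarily small power of $n$, so logarithmic factors are not identified. The tuning of both estimators depends on $\theta$.
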